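# A Conjugate Gradient Projection Method with Optimal Complexity for Monotone Equations That Are Regular Only near a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for projection methods for monotone equations usually require regularity of the mapping wherever the iterates may go. We show that regularity on an arbitrarily small ball around one solution is enough. Let $F$ be monotone on $\mathbb R^n$ and $L$-Lipschitz on a ball of radius $\delta\le R$ around a feasible zero that lies within a known distance $R$ of the starting point. Elsewhere, $F$ may be discontinuous and may grow arbitrarily fast. A conjugate gradient projection method without backtracking finds a feasible point with $\|F\|\le\varepsilon$ in $O((R/\delta)^2(1+LR/\varepsilon)^2)$ evaluations, in every dimension. For $\delta\le R/32$ and large $n$, this order is optimal among deterministic methods. In the same sense, we determine the complexity for continuous mappings that are controlled only where $\|F\|\le\varepsilon$. For unconstrained equations, we also determine it when the local Lipschitz constant is bounded by an arbitrary positive, continuous, nondecreasing function of $\|F\|$. One algorithm attains the optimal order for all such functions.

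## 1. Introduction

We consider the convex constrained equation

$$F(x)=0,\qquad x\in\mathscr C,\tag{1}$$

where $\mathscr C\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. An *$\varepsilon$-solution* is a point $x\in\mathscr C$ with $\|F(x)\|\le\varepsilon$. The cost of a method is the number of evaluations of $F$ up to and including the first one at an $\varepsilon$-solution. Norms are Euclidean, $B(p,t)$ is a closed ball, $P_{\mathscr C}$ is the projection, and $R$ bounds the initial distance to a solution. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

Conjugate gradient projection methods (CGPMs) combine a cheap direction with a backtracking line search and the hyperplane projection of Solodov and Svaiter [1–4]. The line search becomes expensive where $F$ is large or varies quickly. To reduce this cost, Liu, Jian, and Jiang [5] introduced a rule that treats residuals above and below a threshold $\mu$ differently. They proved convergence for globally Lipschitz $F$ and proposed a dynamic choice of $\mu$ as future work. Their rule raises a more basic question: how much must a method pay for bad behavior of $F$ away from the solutions?

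For globally Lipschitz unconstrained equations, the optimal order is $LR/\varepsilon$ [6]. Adaptive methods converge under local Lipschitz continuity [7, 8], which is assumed throughout the region containing the iterates. Under the condition $\|F'\|\le L_0+L_1\|F\|$, complexity bounds were obtained in [9, 10]. Rudomanov et al. [11] showed that the unconstrained complexity of that class is $1+L_0R/\varepsilon+(L_1R)^{6/5}$ up to a factor $\log^{4/5}(2+L_1R)$, with a lower bound for randomized methods. General growth functions were studied for minimization in [12].

The closest precedent for a purely local hypothesis is in convex minimization. There, the objective error of the normalized subgradient method is controlled by the growth of the objective around a minimizer [13, 14]. That argument uses an objective function, which (1) does not have. For a rotation, for example, every separating hyperplane passes through the solution, however large the residual is.

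The contributions of this paper are as follows.

(i) We show that a failed line search test is itself useful. If $F$ is uniformly continuous near one solution and the step is small enough, failure at a point with residual above $\varepsilon$ proves that this solution lies well behind one of the two available hyperplanes.

(ii) This gives a CGPM whose cost depends only on $R$, $\varepsilon$, and the modulus of continuity on one ball $B(x^*,\delta)$ (Theorem 1). In the Lipschitz case with $\delta\le R/32$, the bound is optimal (Theorem 4).

(iii) If $F$ is continuous and $L$-Lipschitz on the set $\{\|F\|\le\varepsilon\}$, the same method with a different restart rule costs $O(1+(LR/\varepsilon)^2)$ (Theorem 2). This is also optimal.

(iv) For $\mathscr C=\mathbb R^n$, we give a formula for the complexity under any bound $\|F'\|\le\ell(\|F\|)$ with $\ell$ positive, continuous, and nondecreasing (Theorems 3 and 5). It identifies the residual level at which to change strategy. The algorithm does not need to know $\ell$.

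All optimality statements refer to deterministic methods in sufficiently high dimension. As in [5], trial points may lie outside $\mathscr C$.

Section 2 describes the method, and Section 3 proves the upper bounds. The lower bounds are in Section 4. Section 5 applies the results to common classes, and Section 6 concludes.

## 2. A CGPM without Backtracking

### 2.1. The Search Direction

Put $u(z)=F(z)/\|F(z)\|$, with $u(z)=0$ if $F(z)=0$. Given a point $x$ and a step $h>0$, define

$$d_0=0,\qquad z_i=x+hd_i,\qquad u_i=u(z_i),\qquad d_{i+1}=-u_i+d_i.\tag{2}$$

The rescaled vectors $\|F(z_i)\|d_{i+1}$ satisfy the conjugate gradient recursion with parameter $\|F(z_i)\|/\|F(z_{i-1})\|$. This is the ratio in the Wei–Yao–Liu numerator [15], which also appears in [5].

### 2.2. The Acceptance Test

The direction $d_j$, $j\ge1$, is accepted if

$$\|d_j\|^2\ge\tfrac32\,j.\tag{3}$$

The test fails for $j=1$. For $j=2$, it says $\langle u_0,u_1\rangle\ge1/2$, which is the line search test of [1] for the direction $-u_0$ and a particular constant. After a failure, we keep the step and update the direction. Accumulating directions after failed tests goes back to Wolfe's conjugate subgradient method [16] and is also used in combined relaxation methods [17].

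### 2.3. Algorithm

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathscr C$, a tolerance $\varepsilon$, a step $h>0$, and a restart length $J\in\{2,\infty\}$. Set $k=0$.

*Step 1.* If $\|F(x_k)\|\le\varepsilon$, stop.

*Step 2.* Run (2) from $x=x_k$ up to the first $j\ge1$ for which (3) holds or $j=J$.

*Step 3.* Set $x_{k+1}=P_{\mathscr C}[x_k+(h/6)d_j]$, increase $k$, and return to Step 1.

An iteration uses $j$ evaluations, including $F(x_k)$, and one projection. Only a fixed number of vectors is stored.

## 3. Complexity Property

The following assumption is in force throughout this section.

**(H1)** $F$ is monotone on $\mathbb R^n$, and (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

We use three classical facts.

**(F1)** If $F$ is continuous on a compact convex set $K$, some $y\in K$ satisfies $\langle F(y),w-y\rangle\ge0$ for all $w\in K$ [18].

**(F2)** The sum of a continuous strongly monotone mapping on $\mathbb R^n$ and the subdifferential of a proper closed convex function has a single-valued, continuous, monotone inverse defined on all of $\mathbb R^n$ [19, Chapter 12].

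**(F3)** A bounded monotone mapping on a subset of $\mathbb R^n$ has a bounded monotone extension to $\mathbb R^n$, by the Debrunner–Flor theorem [20] and Zorn's lemma. A monotone mapping on $\mathbb R^n$ is continuous almost everywhere [19, Chapter 12].

For the recursion (2), write

$$S_j(y)=\sum_{i<j}\langle u_i,z_i-y\rangle .$$

Every term of $S_j(x^*)$ is nonnegative by monotonicity.

**Lemma 1.** *For all $y$,*

$$S_j(y)\le\langle d_j,y-x\rangle+\frac h2\bigl(j-\|d_j\|^2\bigr).\tag{4}$$

*If (3) holds, or if $j=2$ and $S_2(x^*)\ge2h$, then $x^+=P_{\mathscr C}[x+(h/6)d_j]$ satisfies*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{jh^2}{24}.\tag{5}$$

*Proof.* We have $\sum_{i<j}u_i=-d_j$ and $2\langle u_i,d_i\rangle\le1+\|d_i\|^2-\|d_{i+1}\|^2$. Summation gives (4). By nonexpansiveness of the projection and (4),

$$
\begin{aligned}
\|x^+-x^*\|^2-\|x-x^*\|^2&\le-\frac h3\langle d_j,x^*-x\rangle+\frac{h^2}{36}\|d_j\|^2\\
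&\le-\frac h3S_j(x^*)+\frac{h^2}{36}\bigl(6j-5\|d_j\|^2\bigr).
\end{aligned}
$$

The right side is at most $-jh^2/24$ in the first case and at most $-h^2/3$ in the second. □

### 3.1. Regularity near One Solution

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**(H2)** For some $\delta\in(0,R]$ and some modulus $\omega$,
$$\|F(p)-F(q)\|\le\omega(\|p-q\|)\qquad\text{for all }p,q\in B(x^*,\delta).$$

Nothing except monotonicity is assumed outside this ball. Define

$$r(\varepsilon)=\max\Bigl\{r\in[0,\delta/2]:\ \omega(r)\le\frac{\varepsilon\delta}{8R}\Bigr\}>0.\tag{6}$$

The next inequality carries information from the ball to distant points.

**Lemma 2.** *For all $w,y\in\mathbb R^n$ and $\theta\in(0,1)$,*

$$\langle F(w),w-x^*\rangle\ge\bigl\langle F(w)-\theta^{-1}F\bigl(x^*+\theta(w-x^*)+y\bigr),\,y\bigr\rangle .\tag{7}$$

*Proof.* Translate so that $x^*=0$, and put $p=\theta w+y$. Then

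$$w-p=(1-\theta)w-y=\frac{1-\theta}{\theta}\,p-\frac1\theta\,y.$$

Monotonicity and $\langle F(p),p\rangle\ge0$ give

$$(1-\theta)\langle F(w),w\rangle-\langle F(w),y\rangle\ge\langle F(p),w-p\rangle\ge-\theta^{-1}\langle F(p),y\rangle .$$

Since $\langle F(w),w\rangle\ge0$, this implies (7). □

**Lemma 3.** *Suppose that (H2) holds, $h\le r(\varepsilon)/8$, $\|x-x^*\|\le R$, and $\|F(x)\|>\varepsilon$. If (3) fails for $j=2$, then $S_2(x^*)\ge2h$.*

*Proof.* Take $x^*=0$, $\theta=\delta/(2R)$, and $v=\theta^{-1}F(\theta x)$. Let $w\in\{z_0,z_1\}$ and $\|y\|=7h$. The point $\theta w+y$ is within $8h\le r(\varepsilon)$ of $\theta x$, and $\|\theta x\|\le\delta/2$. Both points therefore lie in $B(0,\delta)$, and

$$\|\theta^{-1}F(\theta w+y)-v\|\le\theta^{-1}\omega(r(\varepsilon))\le\varepsilon/4.$$

Choosing $y$ in the direction of $F(w)-v$ in (7) gives

$$\langle F(w),w\rangle\ge7h\bigl(\|F(w)-v\|-\varepsilon/4\bigr).$$

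Let $H>\varepsilon$ and $H'$ be the larger and the smaller of $\|F(z_0)\|$ and $\|F(z_1)\|$. Adding the inequalities for $z_0$ and $z_1$, we obtain

$$H\,S_2(x^*)\ge7h\bigl(\|F(z_0)-F(z_1)\|-H/2\bigr).$$

Failure of (3) implies $\langle u_0,u_1\rangle<1/2$, also when $u_1=0$. Hence

$$\|F(z_0)-F(z_1)\|^2\ge H^2-HH'+H'^2\ge\tfrac34H^2.$$

Thus $S_2(x^*)\ge\frac72(\sqrt3-1)h>2h$. □

**Theorem 1.** *Suppose that (H1) and (H2) hold. Algorithm 1 with $J=2$ and $h\le r(\varepsilon)/8$ stops at an $\varepsilon$-solution after at most $1+24R^2/h^2$ evaluations. In particular, if $\omega(t)=Lt$ and $h=r(\varepsilon)/8$, the cost is*

$$O\Bigl(\frac{R^2}{\delta^2}\Bigl(1+\frac{LR}{\varepsilon}\Bigr)^2\Bigr).$$

*Proof.* By Lemmas 1 and 3 and induction, $\|x_k-x^*\|\le R$ and (5) holds at every iteration. Summing (5) shows that the iterations use at most $24R^2/h^2$ evaluations. The final stopping test uses one more. For $\omega(t)=Lt$, we have $r(\varepsilon)=\min\{\delta/2,\varepsilon\delta/(8LR)\}$. □

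The proof does not require any iterate to enter $B(x^*,\delta)$.

### 3.2. Regularity on the Target Set

The factor $R/\delta$ disappears if $F$ is controlled near all points of small residual.

**(H3)** $F$ is continuous, and for some $t>0$ the following holds: if $p\in B(x^*,2R)$ and $\|F(p)\|\le\varepsilon/2$, then $\|F\|\le\varepsilon$ on $B(p,t)$.

If $F$ is continuous and $L$-Lipschitz on $\{\|F\|\le\varepsilon\}$, then (H3) holds with $t=\varepsilon/(2L)$.

When $F(z_i)\ne0$ for all $i<j$, define

$$W=\sum_{i<j}\frac1{\|F(z_i)\|},\qquad \bar z=\frac1W\sum_{i<j}\frac{z_i}{\|F(z_i)\|}.\tag{8}$$

These are the usual averaging weights for normalized steps.

**Lemma 4.** *(i) $\langle F(y),\bar z-y\rangle\le S_j(y)/W$ for all $y$.*

*(ii) If $\|F\|\le\nu$ on $B(p,t)$ and $\|z_i-p\|+t\le E$ for all $i<j$, then $\nu EW\ge jt-S_j(p)$.*

*Proof.* For (i), average the inequalities $\langle F(y),z_i-y\rangle\le\langle F(z_i),z_i-y\rangle$. For (ii), put $q=p+tu_i$. Then

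$$\|F(z_i)\|\bigl(\langle u_i,z_i-p\rangle-t\bigr)=\langle F(z_i),z_i-q\rangle\ge\langle F(q),z_i-q\rangle\ge-\nu E.$$

Divide by $\|F(z_i)\|$ and sum. □

**Theorem 2.** *Suppose that (H1) and (H3) hold. Algorithm 1 with $J=\infty$ and $h\le t/200$ stops at an $\varepsilon$-solution after at most $1+24R^2/h^2$ evaluations.*

*Proof.* By (5), it suffices to show that Step 2 terminates whenever $\|x-x^*\|\le R$ and $\|F(x)\|>\varepsilon$.

Let $p$ be a point of $\mathcal A=\{\|F\|\le\varepsilon/2\}$ nearest to $x$, and put $D=\|x-p\|$. Then $D\le R$, so (H3) applies to $p$ and gives $D>t$. Let $j=\lfloor(D/(4h))^2\rfloor$, so that $D/5\le h\sqrt j\le D/4$.

Suppose that (3) fails at every index up to $j$. Then $\|z_i-x\|\le D/3$ for $i\le j$. These points are outside $\mathcal A$, so (8) is defined. By (4),

$$S_j(y)\le\sqrt{3j/2}\,D+jh/2\le7jh\qquad\text{for }y\in B(x,D).$$

Lemma 4(ii) with $\nu=\varepsilon$ and $E=3D$ gives $3\varepsilon DW\ge jt/2$. Lemma 4(i) then gives

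$$\langle F(y),\bar z-y\rangle\le42\,\varepsilon Dh/t\qquad\text{for }y\in B(x,D).$$

Apply (F1) on $B(\bar z,D/2)$. The resulting point $y$ satisfies $\|y-x\|\le5D/6$ and $\langle F(y),\bar z-y\rangle\ge(D/2)\|F(y)\|$. Therefore $\|F(y)\|\le84\varepsilon h/t<\varepsilon/2$, which contradicts the choice of $p$. □

*Remark 1.* Only $R$ has to be known. For $i=0,1,\dots$, restart Algorithm 1 from $x_0$ with $h=2^{-i}R$ and a budget of $1+24\cdot4^i$ evaluations, once for each value of $J$. The cost is $O(R^2/r(\varepsilon)^2)$ for every valid pair $(\delta,\omega)$, and $O(1+R^2/t^2)$ for every valid $t$.

### 3.3. Arbitrary Growth and a Dynamic Threshold

In this subsection, $\mathscr C=\mathbb R^n$ and $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

**(H4)** $F$ is continuous, and for all $p,q$,
$$\|F(p)-F(q)\|\le\ell\Bigl(\max_{[p,q]}\|F\|\Bigr)\|p-q\|.$$

For $C^1$ mappings, this means $\|F'\|\le\ell(\|F\|)$. Define

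$$\rho(s)=\int_0^s\frac{d\sigma}{\ell(\sigma)},\qquad I(s)=\int_\varepsilon^s\frac{\ell(\sigma)^2}{\sigma^3}\,d\sigma,$$

and let $\mu>\varepsilon$ be the solution of

$$\rho(\mu)^4I(\mu)=R^2.\tag{9}$$

The left side increases continuously and strictly from zero. It is unbounded because Hölder's inequality gives $\rho(s)^2I(s)\ge\ln^3(s/\varepsilon)$. So $\mu$ exists and is unique.

The function $\rho$ is concave, so $\rho(cs)\le c\rho(s)$ for $c\ge1$. Differentiation along segments shows that $\rho(\|F(\cdot)\|)$ is $1$-Lipschitz. Consequently, if $\|F(p)\|\le a<b$, then

$$\|F\|\le b\ \text{ and }\ F\text{ is }\ell(b)\text{-Lipschitz on }B\Bigl(p,\frac{b-a}{\ell(b)}\Bigr).\tag{10}$$

The next algorithm first uses Algorithm 1 on regularized equations. Regularization is a standard way to obtain small residuals; see [21]. It then switches to a hybrid projection–proximal iteration [22]. It stops as soon as it evaluates $F$ at an $\varepsilon$-solution.

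**Algorithm 2.** For $\tau=1,2,4,\dots$, perform the following steps.

*Step 1.* Put $h=R/\tau$. Take $j=\tau^2$ steps of (2) from $x_0$, ignoring (3). Form $W$ and $\bar z$ by (8), and put $\Gamma=4R^2/(hW)$.

*Step 2.* For $i\ge0$, define
$$D_i=4^{-i}R,\qquad h_i=2^{-i}h,\qquad G_i(x)=F(x)+\Gamma D_i^{-2}(x-\bar z).$$
For $0\le i\le\log_2\tau$, run Algorithm 1 on $G_i$ from $\bar z$, with $J=\infty$, step $h_i$, and tolerance zero, for at most $1+24D_i^2/h_i^2$ evaluations. Among $x_0$ and the evaluated outer iterates of these runs, let $y$ have the least value of $\|F\|$.

*Step 3.* Set $x=y$, $s=\|F(y)\|$, and $\lambda=R/s$. Repeat the following pass until $\tau^2$ evaluations have been spent.

(a) Put $G(z)=F(z)+(z-x)/\lambda$, $z=y$, and $\eta=\lambda$. While $\|G(z)\|>s/4$, compute $z^+=z-\eta G(z-\eta G(z))$. If
$$\|G(z^+)\|^2\le\Bigl(1-\frac{\eta}{2\lambda}\Bigr)\|G(z)\|^2,$$
replace $z$ by $z^+$. Otherwise, halve $\eta$.

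(b) If $\|F(z)\|\le s/2$, set $y=z$ and halve both $s$ and $\lambda$ (a *success*). Otherwise, project $x$ onto the hyperplane $\{w:\langle F(z),w-z\rangle=0\}$ and double $\lambda$ (a *failure*).

**Lemma 5.** *Under (H4), Steps 1 and 2 use $O(\tau^2)$ evaluations. Unless the algorithm stops, they produce $y$ with $\|y-x^*\|\le3R$ and $\rho(\|F(y)\|)\le2\cdot10^4R/\tau$.*

*Proof.* Each normalized step increases the squared distance to $x^*$ by at most $h^2$. Thus all points of Step 1, and $\bar z$, lie in $B(x^*,\sqrt2R)$. By (4),

$$S_j(q)\le\frac{\|q-x_0\|^2+R^2}{2h}\qquad\text{for all }q.\tag{11}$$

Let $p_i$ be the zero of $G_i$, which exists by (F2). Resolvents are nonexpansive, so $\|p_i-x^*\|\le\sqrt2R$. Hence $S_j(p_i)\le4R^2/h$, and Lemma 4(i) gives

$$\Gamma D_i^{-2}\|p_i-\bar z\|^2=\langle F(p_i),\bar z-p_i\rangle\le\Gamma.$$

Thus $\|p_i-\bar z\|\le D_i$. By (5), the outer iterates of run $i$ stay in $B(p_i,D_i)$, which proves the distance bound. The evaluation count follows from $D_i^2/h_i^2=4^{-i}\tau^2$.

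The residual bound is immediate if $\sup\rho\le10^4h$. It is also immediate if $13h>R$, since $\rho(\|F(x_0)\|)\le R$. In the remaining case, define $\nu$ by $\rho(\nu)=13h$. Then $\|F\|\le\nu$ on $B(x^*,13h)$. Lemma 4(ii) and (11) give $3\nu RW\ge12R^2/h$, that is, $\Gamma\le\nu R$. With $s_i=4^i\nu$, we get $\Gamma/D_i\le s_i$.

Let $i$ be the first index for which

$$t_i:=200h_i\le s_i/\ell(8s_i).$$

At each index $i'$ where this inequality fails,

$$\rho(8s_{i'+1})-\rho(8s_{i'})\le24s_{i'}/\ell(8s_{i'})<4800\cdot2^{-i'}h.$$

Since $\rho(8s_0)\le104h$ and $\sup\rho>10^4h$, the index $i$ exists and $\rho(8s_i)\le10^4h$. It remains to show that $\|F(y)\|\le10s_i$.

If $D_i<t_i$, then $\|F(p_i)\|\le s_i$ and (10) give $\|F(\bar z)\|\le2s_i$. The point $\bar z$ is one of the candidates for $y$.

If $D_i\ge t_i$, then $i\le\log_2\tau$, so run $i$ is performed. Let $q\in B(p_i,2D_i)$ satisfy $\|G_i(q)\|\le4s_i$. Then $\|F(q)\|\le7s_i$. By (10), $\|F-F(q)\|\le s_i$ on $B(q,t_i)$, and so $\|G_i\|\le6s_i$ there. Thus $G_i$ satisfies (H3) with $(x^*,R,\varepsilon,t)$ replaced by $(p_i,D_i,8s_i,t_i)$. By Theorem 2, the run evaluates an outer iterate with $\|G_i\|\le8s_i$. This iterate is within $2D_i$ of $\bar z$, so $\|F\|\le10s_i$ there. □

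**Lemma 6.** *Suppose that (H4) holds, $\|y-x^*\|\le3R$, and $s_0=\|F(y)\|>\varepsilon$. Without its budget, Step 3 finds an $\varepsilon$-solution in $O(R\sqrt{I(32s_0)})$ evaluations.*

*Proof.* We first show that each pass starts with

$$\|F(y)\|\le s,\qquad\|y-x\|\le3\lambda s,\tag{12}$$

and costs $O(1+\lambda L)$, where $L=\ell(16s)$. Initially, (12) is clear.

Assume (12). Every accepted point, including $y$, has $\|G(z)\|\le4s$. The vectors $F(z)-F(y)$ and $(z-y)/\lambda$ have a nonnegative inner product, so each has norm at most $\|G(z)-G(y)\|$. In particular, $\|F(z)\|\le9s$, and $F$ is $L$-Lipschitz on $B(z,7s/L)$ by (10).

Suppose that $\eta(L+1/\lambda)\le1/2$. Put $a=G(z)$, $b=G(z-\eta a)$, and $c=G(z^+)$. The two trial points are within $2s/L$ and $3s/L$ of $z$, respectively. Thus $\|a-b\|\le\|a\|/2$ and $\|c-b\|\le\|a-b\|$. Strong monotonicity gives $\langle c-a,b\rangle\le-(\eta/\lambda)\|b\|^2$. As in the extragradient analysis of [23],

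$$\|c\|^2-\|a\|^2=\|c-b\|^2-\|a-b\|^2+2\langle c-a,b\rangle\le-\frac{\eta}{2\lambda}\|a\|^2,$$

so the trial is accepted. Hence $\eta\ge\lambda/(4(1+\lambda L))$ throughout the pass, which gives the stated cost.

At the end of (a), $x-z=\lambda(F(z)-G(z))$. After a success, $\|z-x\|\le3\lambda s/4$, which is (12) for the new values. After a failure, the new point $x^+$ satisfies $\|x^+-z\|\le\lambda s/4$, because $x^+-z$ is the component of $x-z$ orthogonal to $F(z)$. Also $\|z-y\|\le17\lambda s/4$, so (12) again persists. Moreover, in a failure, $\langle u(z),x-z\rangle\ge\lambda s/4$ and $\langle u(z),x^*-z\rangle\le0$. Therefore

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-(\lambda s/4)^2.\tag{13}$$

Now let $s_k=2^{-k}s_0$, $0\le k<K$, be the levels above $\varepsilon$. By (13), each level ends in a success after finitely many failures, say $n_k$. Let $\lambda_k$ be the value of $\lambda$ in that successful pass, and put

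$$L_k=\ell(16s_k),\qquad V=\sum_{k<K}L_k^2/s_k^2.$$

Level $k$ costs $O(1+n_k+\lambda_kL_k)$.

Let $P=\{0\}\cup\{k:n_k\ge1\}$. By (13), $\sum_{k\in P}\lambda_k^2s_k^2\le R^2+64\cdot9R^2\le(25R)^2$. For $k\notin P$, we have $\lambda_k=\lambda_{k-1}/2$ and $L_k\le L_{k-1}$. By the Cauchy–Schwarz inequality,

$$\sum_k\lambda_kL_k\le2\sum_{k\in P}\lambda_kL_k\le50R\sqrt V.$$

The same facts give $\lambda_ks_k\le25R$ for all $k$. Since $\lambda_{K-1}s_{K-1}=R\,2^{\sum n_k-2(K-1)}$, it follows that $\sum n_k=O(K)$.

Next, $s_k/L_k\le2(\rho(s_k)-\rho(s_k/2))$, so $\sum s_k/L_k\le2\rho(s_0)\le6R$. Hölder's inequality gives $K\le K^{3/2}\le6R\sqrt V$. The total cost is therefore $O(R\sqrt V)$. Finally, comparing $L_k^2/s_k^2$ with the integral of $\ell(\sigma)^2/\sigma^3$ over $[16s_k,32s_k]$ gives $V=O(I(32s_0))$. □

**Theorem 3.** *Suppose that $\mathscr C=\mathbb R^n$ and that (H1) and (H4) hold. Algorithm 2, which does not use $\ell$, finds an $\varepsilon$-solution in $O(1+R^2/\rho(\mu)^2)$ evaluations, where $\mu$ solves (9).*

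*Proof.* Let $\tau\ge cR/\rho(\mu)$ for a sufficiently large absolute constant $c$. Lemma 5 and concavity give $\rho(32\|F(y)\|)\le\rho(\mu)$, so $32\|F(y)\|\le\mu$. By Lemma 6 and (9), Step 3 needs

$$O\bigl(R\sqrt{I(\mu)}\bigr)=O\bigl(R^2/\rho(\mu)^2\bigr)$$

evaluations, which is within its budget $\tau^2$. Each value of $\tau$ costs $O(\tau^2)$, and these costs sum geometrically. □

## 4. Lower Bounds

In this section, $\mathscr C=\mathbb R^n$ and $x_0=0$. A method may know all parameters of the class and may choose each query as an arbitrary function of the earlier answers.

Call $\hat F:\mathbb R^{N'}\to\mathbb R^{N'}$ a *chain of length* $N\le N'$ if, for every $k\le N$,

$$\xi_i=0\ \ (i\ge k)\quad\Longrightarrow\quad\hat F_i(\xi)=0\ \ (i>k)\ \text{ and }\ \|\hat F(\xi)\|>\varepsilon .$$

The following is the standard resisting oracle argument [24].

**Lemma 7.** *Let $\hat F$ be such a chain, and let $n\ge2N'$. For every deterministic method, there is an $n\times N'$ matrix $U$ with orthonormal columns such that the first $N$ queries to $F(x)=U\hat F(U^Tx)$ all have residual greater than $\varepsilon$.*

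*Proof.* At query $k$, choose column $k$ orthogonal to the earlier columns and to the first $k$ queries. At the end, choose any remaining columns orthogonal to all queries. The coordinates $i\ge k$ of $U^Tx$ then vanish at query $k$. The answer therefore depends only on the first $k$ columns and has norm greater than $\varepsilon$. □

Passing from $\hat F$ to $F$ preserves (H1), (H2), and (H4).

### 4.1. Regularity near One Solution

**Theorem 4.** *Let $\omega$ be a concave modulus, let $\delta\le R/32$, and put $r=r(640\varepsilon)$ as in (6). Let $N=\lfloor R^2/(70r^2)\rfloor$ and $n\ge2N+2$. Every deterministic method needs more than $N$ evaluations on some $C^\infty$ mapping satisfying (H1) and (H2).*

*Proof.* For $y\in\mathbb R^N$, let $f(y)=\max\{0,y_1,\dots,y_N\}$. Its Moreau envelope is

$$g(y)=\max\Bigl\{\langle v,y\rangle-\frac r2\|v\|^2:\ v\ge0,\ \sum_i v_i\le1\Bigr\}.$$

The function $g$ is convex, $\max\{0,f-r/2\}\le g\le f$, $\|\nabla g\|\le1$, and $\nabla g$ is $(1/r)$-Lipschitz. Both $g$ and $\nabla g$ vanish for $y\le0$.

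In $\mathbb R^N\times\mathbb R$, put

$$p^*=(-4r\mathbf 1,2\delta),\qquad B_0=B(p^*,2\delta),\qquad Z=\{(y,a):f(y)\ge r,\ a\ge R/4\}.$$

On $B_0$, we have $0\le a\le4\delta\le R/8$, so the two sets are disjoint. Let $\gamma=8\varepsilon/R$, and let $i(y)$ be the first index that maximizes $y_i$. Define

$$F_0(y,a)=\begin{cases}\gamma\,(a\nabla g(y),-g(y)),&(y,a)\in B_0,\\(2\varepsilon e_{i(y)},0),&(y,a)\in Z.\end{cases}$$

*Monotonicity.* On $B_0$, $F_0$ is the saddle mapping of the convex–concave function $\gamma ag(y)$. On $Z$, it is a subgradient of $2\varepsilon f$. So it is monotone on each set. Take $(y,a)\in B_0$, $(y',a')\in Z$, and $i=i(y')$. By convexity of $g$,

$$\langle F_0(y',a')-F_0(y,a),(y'-y,a'-a)\rangle\ge2\varepsilon(y_i'-y_i)-\gamma a\,g(y')+\gamma a'g(y).$$

Here $\gamma a\le\varepsilon$, $\gamma a'\ge2\varepsilon$, $0\le g(y')\le y'_i$, and $g(y)\ge\max\{0,y_i-r/2\}$. The right side is therefore at least $\varepsilon(y_i'-r)\ge0$. By (F3), $F_0$ extends to a bounded, measurable, monotone mapping on $\mathbb R^{N+1}$.

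*The modulus.* The mapping $F_0$ vanishes on $B(p^*,4r)$, which is all of $B_0$ if $r=\delta/2$. If $r<\delta/2$, then $\omega(r)=80\varepsilon\delta/R=10\gamma\delta$. On $B_0$, we have $0\le g\le2\delta$, so the oscillation of $F_0$ is at most $10\gamma\delta$. Its Lipschitz constant there is at most $\gamma(2+4\delta/r)\le10\gamma\delta/r$. By concavity of $\omega$,

$$\|F_0(p)-F_0(q)\|\le\min\{1,\|p-q\|/r\}\,\omega(r)\le\omega(\|p-q\|)\qquad(p,q\in B_0).$$

*The chain.* Choose $3r>b_1>\dots>b_N>2r$, and put $w=(b,R/2)$. Then

$$\|w-p^*\|^2\le49r^2N+R^2/4\le R^2.$$

If $k\le N$ and $\xi_i=0$ for all $i\ge k$, then $w+\xi$ is interior to $Z$ and its first maximizing index is at most $k$. Thus $F_0(w+\cdot)$ is a chain of length $N$. Fix $U$ by Lemma 7.

*Smoothing.* Replace $b_i$ by $b_i-i\zeta$. For sufficiently small $\zeta>0$, the inequalities on $b$ persist, and at each of the $N$ queries the first maximizing index becomes the only one. The answers are unchanged, and $F_0$ is now constant near each of the corresponding points.

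Convolve $F_0$ with a smooth probability density supported in a sufficiently small ball. This preserves monotonicity, the $N$ answers, the zero at $p^*$, and the modulus on $B(p^*,\delta)$. The method makes the same $N$ queries on the resulting smooth mapping. □

### 4.2. Arbitrary Growth

**Theorem 5.** *Let $\ell$ be positive, continuous, and nondecreasing, and let $\mu$ solve (9). Let $N=\lfloor R^2/(64\rho(\mu)^2)\rfloor$ and $n\ge2N$. Every deterministic method needs more than $N$ evaluations on some mapping satisfying (H1) and (H4).*

*Proof.* Assume $N\ge1$. We construct the inverse of a chain.

*Blocks.* Put $t=\rho(\mu)$. For the levels $s_j=4^{1-j}\mu\ge\varepsilon$, $j\ge1$, put $r_j=s_j/\ell(s_j)$ and $\rho_j=\rho(s_j)$. Then $r_j\le\rho_j\le t$. Integration over the intervals $[s_j/4,s_j]$ gives $I(\mu)\le\frac{15}2\sum_j r_j^{-2}$. Hence

$$\sum_j\lfloor t^2/r_j^2\rfloor\ge\frac{t^2I(\mu)}{15}=\frac{R^2}{15t^2}\ge N.$$

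We can therefore split $\{1,\dots,N\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_K$ whose sizes satisfy $1\le m_j\le t^2/r_j^2$.

*The mapping.* Define

$$A_j(v)=\sum_{j'\le j}\frac{2^{j'-j-1}}{\sqrt{m_{j'}}}\sum_{i\in\mathcal B_{j'}}v_i,\qquad\kappa_j=\frac{2\sqrt{m_j}}{\ell(s_j)}.$$

Then $|A_j(v)|\le\|v\|$. For $i\in\mathcal B_j$, set

$$b_i=3\kappa_js_j,\qquad M_{il}=\kappa_j\,\frac{\partial A_j}{\partial v_l}\ \ (l\le i),\qquad M_{li}=-M_{il}\ \ (l<i).$$

The symmetric part of $M$ is diagonal, with entries $1/\ell(s_j)$ on $\mathcal B_j$. Write $a_+=\max\{a,0\}$, and let

$$\psi_j(a)=-\int_0^a\bigl(\rho_j-\rho(\sigma_+)\bigr)_+d\sigma,$$

$$\Phi_j(v)=\Bigl(\sum_{i\in\mathcal B_j}\psi_j(v_i)+\rho_j\sqrt{m_j}\,\bigl(2s_j-A_j(v)\bigr)\Bigr)_+ .$$

Each $\Phi_j$ is convex, is nonincreasing in every coordinate, and depends only on the first $j$ blocks. For $a\ge0$, we have $-\rho_ja\le\psi_j(a)\le0$. So, for $v\ge0$, the expression inside the outer parentheses is positive if $\|v\|<s_j$ and negative if $A_j(v)>2s_j$.

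Let $\Phi=\sum_j\Phi_j$, let $\mathcal N$ be the normal cone mapping of $\mathbb R^N_+$, and put

$$T(v)=Mv-b+\partial\Phi(v)+\mathcal N(v),\qquad\hat F=T^{-1}.$$

By (F2), $\hat F$ is a continuous monotone mapping on $\mathbb R^N$.

*Growth.* Let $v=\hat F(\xi)$, $v'=\hat F(\xi')$, and $s=\max\{\|v\|,\|v'\|\}$. All summands of $T$ are monotone. If $s\ge s_j$, the diagonal entries of $M$ on $\mathcal B_j$ are at least $1/\ell(s)$. If $s<s_j$, the contribution of $\Phi_j$ to $\langle\xi-\xi',v-v'\rangle$ is

$$\sum_{i\in\mathcal B_j}\bigl(\rho(v_i)-\rho(v_i')\bigr)(v_i-v_i')\ge\frac1{\ell(s)}\sum_{i\in\mathcal B_j}(v_i-v_i')^2.$$

Summing over the blocks gives $\langle\xi-\xi',v-v'\rangle\ge\|v-v'\|^2/\ell(s)$, which implies (H4).

*Distance to a zero.* The point

$$\xi^*=-b-\sum_j\rho_j\mathbf 1_{\mathcal B_j}-\sum_j\rho_j\sqrt{m_j}\,\nabla A_j$$

belongs to $T(0)$. We have $\|b\|^2=36\sum_j m_j^2r_j^2\le36t^2N$, and the first sum has norm at most $t\sqrt N$. In the orthonormal vectors $\mathbf 1_{\mathcal B_j}/\sqrt{m_j}$, the second sum is a convolution of $(\rho_j\sqrt{m_j})_j$ with nonnegative weights of total mass at most one. Its norm is also at most $t\sqrt N$. Thus $\|\xi^*\|\le8t\sqrt N\le R$.

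*The chain.* Suppose that $\xi_i=0$ for $i\ge k$, where $k\in\mathcal B_j$. Apply (F2) with the orthant replaced by its face $\{v\ge0:v_i=0\text{ for }i>k\}$. We obtain $v$ in this face and $g\in\partial\Phi(v)$ such that $w=Mv-b+g-\xi$ satisfies

$$w_i\ge0,\qquad w_iv_i=0\qquad(i\le k).$$

Since $g\le0$ and $(Mv)_k=\kappa_jA_j(v)$, the inequality $w_k\ge0$ gives $A_j(v)\ge3s_j$. For $j'\ge j$, it follows that

$$A_{j'}(v)=2^{j-j'}A_j(v)\ge3s_{j'}.$$

So $\Phi_{j'}$ vanishes near $v$ for all $j'\ge j$. For $i>k$ with $i\in\mathcal B_{j'}$, we therefore have $g_i=0$ and $w_i=\kappa_{j'}(A_{j'}(v)-3s_{j'})\ge0$.

Thus $\xi\in T(v)$, that is, $v=\hat F(\xi)$. Moreover, $\|v\|\ge3s_j>\varepsilon$. Hence $\hat F$ is a chain of length $N$, and Lemma 7 applies. □

*Remark 2.* Theorem 2 is also optimal. Take $\ell=L=\varepsilon/(2t)$ on $[0,\varepsilon]$, and let $\ell$ increase so quickly afterwards that $\mu\le2\varepsilon$. Then $\rho(\mu)\le4t$. By the growth estimate above, the constructed mapping is $L$-Lipschitz on $\{\|F\|\le\varepsilon\}$, so it satisfies (H3). It forces more than $\lfloor R^2/(1024t^2)\rfloor$ evaluations.

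## 5. Application to Common Classes

Here *complexity* means the least worst-case cost of a deterministic method, with the worst case taken over all dimensions.

### 5.1. Local Lipschitz and Hölder Conditions

Let $\delta\le R/32$ and $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$. Then $r(640\varepsilon)\le640^{1/\alpha}r(\varepsilon)$. By Theorems 1 and 4, the complexity of (1) under (H1) and (H2) is

$$\Theta\Bigl(\frac{R^2}{\delta^2}+R^2\Bigl(\frac{LR}{\varepsilon\delta}\Bigr)^{2/\alpha}\Bigr),$$

with constants depending only on $\alpha$. For $\alpha=1$ and $\varepsilon\le LR$, this is

$$\Theta\Bigl(\frac{L^2R^4}{\delta^2\varepsilon^2}\Bigr).$$

The upper bound allows any closed convex constraint and discontinuities outside the ball. The lower bound already holds for smooth unconstrained equations.

### 5.2. Rapidly Growing Mappings

The quantity $R^2/\rho(s)^2$ decreases with $s$, while $R\sqrt{I(s)}$ increases, and they are equal at $s=\mu$. By Theorems 3 and 5, the unconstrained complexity under (H1) and (H4) is

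$$\Theta\Bigl(1+\inf_{s\ge\varepsilon}\Bigl\{\frac{R^2}{\rho(s)^2}+R\sqrt{I(s)}\Bigr\}\Bigr).\tag{14}$$

Up to constants, the first term in braces is the cost of reaching the residual level $s$, and the second is the cost of continuing to $\varepsilon$. For $\varepsilon\le1$ and $R\ge2$, formula (14) gives the following orders, with constants depending on $p$ or $\beta$.

| $\ell(s)$ | Complexity |
|---|---|
| $1+s^p$, $0\le p<1$ | $R/\varepsilon$ |
| $(1+s)\ln^\beta(e+s)$, $-\frac12<\beta<1$ | $R/\varepsilon+R^{6/(5-2\beta)}$ |
| $1+s^p$, $p>1$ | $R/\varepsilon+R^2$ |

In the first row, $\rho$ is unbounded and $I(\infty)=\Theta(\varepsilon^{-2})$. In the last row, $\rho$ is bounded. In the middle row, for $s\ge e$,

$$\rho(s)=\Theta(\ln^{1-\beta}s),\qquad I(s)=\Theta(\varepsilon^{-2}+\ln^{1+2\beta}s),$$

and the infimum is attained, up to a constant factor, at $\ln s=R^{2/(5-2\beta)}$.

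Thus every exponent between 1 and 2 occurs. The case $\beta=0$ recovers the exponent $6/5$ of [11]. This class contains the first test problem of [5], $F_i(x)=e^{x_i}-1$.

## 6. Conclusions

Monotonicity carries regularity from a small ball around one solution to distant points through inequality (7). As a result, a projection method needs no backtracking, and its cost can be bounded independently of the dimension and of the size and smoothness of $F$ elsewhere. We obtained matching deterministic bounds for Lipschitz and Hölder conditions on a ball of radius at most $R/32$, for regularity on the target set, and for general residual-dependent growth without constraints.

Formula (14) is proved only for $\mathscr C=\mathbb R^n$, and the lower bounds are not proved for randomized methods. The constants have not been optimized, and the algorithms have not been tested numerically.

## References

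[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, 1998.

[2] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

[3] Q. Li and D.-H. Li, "A class of derivative-free methods for large-scale nonlinear monotone equations," *IMA Journal of Numerical Analysis*, vol. 31, pp. 1625–1635, 2011.

[4] J. Guo and Z. Wan, "A modified spectral PRP conjugate gradient projection method for solving large-scale monotone equations and its application in compressed sensing," *Mathematical Problems in Engineering*, Article ID 5261830, 2019.

[5] P. Liu, J. Jian, and X. Jiang, "A new conjugate gradient projection method for convex constrained nonlinear equations," *Complexity*, Article ID 8323865, 2020.

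[6] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[7] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[8] H. Ou, A. Themelis, and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936, 2026.

[9] S. Choudhury and N. Loizou, "Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems," arXiv:2510.22421, 2025.

[10] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: automated research in optimization," arXiv:2611.13872, 2026.

[11] M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin, "Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators," arXiv:2611.20296, 2026.

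[12] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," *NeurIPS*, 2023.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Section 3.2, Kluwer, 2004.

[14] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," *SIAM Journal on Optimization*, vol. 29, pp. 1350–1365, 2019.

[15] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Applied Mathematics and Computation*, vol. 183, pp. 1341–1350, 2006.

[16] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study*, vol. 3, pp. 145–173, 1975.

[17] I. V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, 2001.

[18] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.

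[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[20] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik*, vol. 15, pp. 445–447, 1964.

[21] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[22] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[23] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," *AISTATS*, 2022.

[24] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
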